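# On the Largest Termatiko Distance and the Complexity of Computing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termatiko distance of a measurement matrix is the size of the smallest support on which the interval-passing algorithm (IPA) fails. With $n$ columns and fewer than $n$ rows, it is at most $n/2$. We show that this limit can be approached while saving a constant fraction of the measurements. For every $0<\gamma\le 1/4$ and infinitely many $n$, we construct a binary matrix with row and column weights at most three, termatiko distance at least $(1/2-\gamma)n$, and at most $(1-R)n$ rows, where $R=\gamma^{O(\log\log(1/\gamma))}$. Asymptotically, no family with this distance can have $R$ larger than $O(\gamma^2\log(1/\gamma))$. We also show that, for binary matrices with unrestricted weights, deciding whether the termatiko distance is at most $k$ is W[4]-complete, whereas the same question for the stopping distance lies in W[2].

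## I. Introduction

Compressed sensing [1], [2] concerns the recovery of a sparse vector $\boldsymbol x\in\mathbb R^n$ from $m<n$ linear measurements $\boldsymbol y=A\boldsymbol x$. For nonnegative signals, one of the simplest reconstruction methods is the interval-passing algorithm (IPA) of Chandar *et al.* [3], which was extended to nonnegative real matrices in [4].

Yakimenka and Rosnes [5] characterized the failures of the IPA by means of *termatiko sets*. The size $h_{\min}$ of the smallest nonempty such set is the *termatiko distance*, and it never exceeds the stopping distance $s_{\min}$. By searching inside small stopping sets, they estimated $h_{\min}$ to be about $s_{\min}/2$ for four of their five specific matrices. They left open the design of matrices without small termatiko sets. The expansion argument of [3] gives matrices for which $h_{\min}$ is a small fraction of $n$. Bounds for column-regular and array matrices appear in [6], and spatially coupled designs in [7].

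In this work, we determine how large $h_{\min}/n$ can be when the *rate* $R=1-m/n$ is bounded away from zero. The Plotkin bound gives $s_{\min}\le(1/2+o(1))n$, so the examples in [5] might suggest the answer $1/4$. We show that it is $1/2$. For $0<\gamma\le1/4$, we construct infinite families with

$$h_{\min}\ge (1/2-\gamma)n\quad\text{and}\quad R\ge\gamma^{O(\log\log(1/\gamma))}.$$

Beyond $n/2$, even uniqueness among nonnegative solutions fails [8]. Thus, as the rate tends to zero, the IPA reaches the same worst-case sparsity as a general solver of $A\boldsymbol x=\boldsymbol y$, $\boldsymbol x\ge\boldsymbol0$. The exponent of $\gamma$ cannot be smaller than $2$. We do not determine whether it can be constant.

The outer layer of our construction follows the distance amplification method of [9], [10], in which symbols of a good code are grouped by an expander and each group is encoded again. The main work lies in the inner encoding. It must be decodable by interval passing, and it cannot rely on many redundant rows, as is done for stopping sets in [11], because every row costs a measurement.

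Finally, we consider the problem of finding small termatiko sets. Computing $s_{\min}$ is known to be NP-hard [12]. We show that, for unrestricted binary matrices, deciding whether $h_{\min}\le k$ is complete for the parameterized class W[4]. Few natural complete problems for this class are known; see [13]. Unless levels of the W-hierarchy coincide, the criterion of [5] cannot lose its last quantifier alternation, and the problem cannot be reduced to its stopping set counterpart.

We remark that our matrices are irregular and that the constants are large. They are not intended as designs for short lengths.

## II. Notation and Background

In this section, we fix notation and state the known results that we use. We write $\log$ for the logarithm to base $2$.

### A. Interval-Passing Algorithm

The success of the IPA depends only on the positions of the nonzero entries of $A$ and $\boldsymbol x$ [5, Lem. 1], so we take $A$ to be binary. Its Tanner graph has variable nodes $V$ (columns) and measurement nodes $C$ (rows), and $\mathcal N(\cdot)$ denotes a neighborhood. A *stopping set* is a subset of $V$ in which no measurement node has exactly one neighbor, and $s_{\min}$ is the smallest size of a nonempty one.

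The IPA maintains bounds $\mu_v^{(\ell)}\le x_v\le M_v^{(\ell)}$. It starts from $\mu^{(0)}_v=0$ and $M_v^{(0)}=\min_{c\in\mathcal N(v)}y_c$, and iterates

$$\mu_v^{(\ell)}=\max\Big\{0,\ \max_{c\in\mathcal N(v)}\Big(y_c-\sum_{v'\in\mathcal N(c)\setminus\{v\}}M_{v'}^{(\ell-1)}\Big)\Big\},$$

$$M_v^{(\ell)}=\min_{c\in\mathcal N(v)}\Big(y_c-\sum_{v'\in\mathcal N(c)\setminus\{v\}}\mu_{v'}^{(\ell-1)}\Big).$$

When the bounds stop changing, it returns the lower bounds.

### B. Termatiko Sets

A set $T\subseteq V$ is a *termatiko set* if the IPA returns $\boldsymbol 0$ when the signal is the indicator vector of $T$. Given $T$, put

$$S=\{v\notin T:\mathcal N(v)\subseteq\mathcal N(T)\},\qquad T'=\{v\in T:|\mathcal N(c)\cap T|\ge2\text{ for all }c\in\mathcal N(v)\}.$$

**Theorem 1** ([5, Thm. 1 and Prop. 1]). *A set $T$ is a termatiko set if and only if every $c\in\mathcal N(T)$ has a neighbor in $S$ or at least two neighbors in $T'$. The IPA recovers $\boldsymbol x\ge\boldsymbol0$ exactly when its support has no nonempty termatiko subset.*

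### C. Expander Graphs

**Fact 1** ([14]). *There are constants $\alpha\in(0,1)$ and $D$, and an infinite polynomial-time constructible family of binary matrices $A_0$, with $n_0$ columns, at most $n_0/2$ rows, column weights between $1$ and $D$, and stopping distance at least $\alpha n_0$.*

Indeed, in the lossless expanders of [14], every nonempty set of $j\le\alpha n_0$ columns has more than $Dj/2$ neighbors. One of these meets the set only once.

**Fact 2.** *There is a constant $c_1>0$ with the following property. Given a nonempty finite set $X$ and integers $K\ge1$, $N\ge2$, one can construct a nonempty list $\mathcal W(X,K,N)$ of at most $|X|N^{c_1K}$ tuples in $X^K$ such that, whenever $Z\subseteq X$ has density at most $\beta$, the fraction of tuples lying in $Z^K$ is at most*

$$\big(\beta+(1-\beta)/N\big)^K.$$

*The construction takes time polynomial in $|X|N^K$.*

To obtain the list, take a regular graph of bounded degree on $X$ whose nontrivial normalized eigenvalues have absolute value at most $1/2$ [15]. List the walks with $K$ vertices in its $\lceil\log N\rceil$-th power. The stated bound is the hitting property of expander walks [16, Thm. 4.17].

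## III. Blocking Pairs

In this section, we restate Theorem 1 in a symmetric form and record the upper bounds against which our construction should be measured. Tracking the exactness of lower and upper bounds separately goes back to the proof of [5, Lem. 1].

**Definition 1.** A pair $(P,Q)$ of subsets of $V$, not necessarily disjoint, is a *blocking pair* if, for every $c\in C$ and $v\in\mathcal N(c)$:

1. if $v\in P$, then $\mathcal N(c)\setminus\{v\}$ meets $Q$;
2. if $v\in Q$, then $\mathcal N(c)\setminus\{v\}$ meets $P$.

**Lemma 1.** *A set $T$ is a termatiko set if and only if $(T,Q)$ is a blocking pair for some $Q$.*

*Proof:* With $P=T$, condition 2 says exactly that $Q\subseteq S\cup T'$. Enlarging $Q$ preserves condition 1, so we may take $Q=S\cup T'$. Let $c\in\mathcal N(T)$. If $c$ has a neighbor in $S$, condition 1 holds at $c$. Otherwise, since $T'\subseteq T$, it holds if and only if $c$ has at least two neighbors in $T'$. This is the criterion of Theorem 1. ∎

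Lemma 1 also gives a short proof of the recovery guarantee in Theorem 1. By induction, the lower bounds never decrease and the upper bounds never increase. Let $P$ and $Q$ consist of the nodes whose lower and upper bounds, respectively, never become exact. The update rules show that $(P,Q)$ is a blocking pair, and $P\subseteq\operatorname{supp}(\boldsymbol x)$. If the support has no nonempty termatiko subset, then $P=\varnothing$.

**Proposition 1.** *If $1\le m<n$, then $h_{\min}\le(m+1)/2\le n/2$. Moreover, for $0<\gamma\le1/4$, every sequence of matrices with $n\to\infty$ and $h_{\min}\ge(1/2-\gamma)n$ satisfies*

$$\limsup R\le H_2\Big(\tfrac12-\sqrt{\tfrac14-\gamma^2}\Big)=O\big(\gamma^2\log(1/\gamma)\big),$$

*where $H_2$ is the binary entropy function.*

*Proof:* If $A$ has a zero column, then $h_{\min}=1$. Otherwise, take a nonzero real kernel vector with at most $m+1$ nonzero entries. Its positive and negative supports are nonempty and form a blocking pair in either order. The smaller has size at most $(m+1)/2$.

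The binary code with parity-check matrix $A$ has rate at least $R$. The support $T$ of a codeword gives a blocking pair $(T,T)$, so the code has minimum distance at least $h_{\min}$. Now apply the bound of [17], by which binary codes of relative distance $\delta$ have asymptotic rate at most $H_2(1/2-\sqrt{\delta(1-\delta)})$. ∎

## IV. Matrices With Termatiko Distance Close to $n/2$

In this section, we prove our main result. Section IV-A introduces the building blocks. Sections IV-B and IV-C construct the inner encoding, and Section IV-D assembles the matrix.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds for every $0<\gamma\le1/4$ and every integer $g\ge1$. For infinitely many $n$, one can construct in polynomial time a binary $m\times n$ matrix with row and column weights at most three, girth at least $g$, and*

$$h_{\min}\ge\Big(\frac12-\gamma\Big)n,\qquad 1-\frac mn\ge\frac1g\,\gamma^{\,c_0\log\log(1/\gamma)}.$$

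By the Plotkin bound, these matrices also satisfy $h_{\min}\ge(1-2\gamma-o(1))s_{\min}$.

### A. Registers and Gates

A *register* is a path with an even number of variable nodes, consecutive ones being joined by a measurement node of degree two. Its variable nodes are called *positive* and *negative* alternately. The lengths of the registers will be chosen at the end.

Fix a blocking pair $(P,Q)$. For consecutive nodes $v,v'$ of a register, in either order, we have $v\in P$ if and only if $v'\in Q$. Hence the *state* of a register $z$ is described by two bits:

- $p(z)=1$ if its positive nodes are in $P$, or equivalently its negative nodes are in $Q$;
- $q(z)=1$ if its positive nodes are in $Q$, or equivalently its negative nodes are in $P$.

The *weight* of $z$ is $w(z)=p(z)+q(z)$. We call $z$ *clear*, *one-sided*, or *two-sided* when its weight is $0$, $1$, or $2$, respectively. A register with $2L$ variable nodes has exactly $Lw(z)$ nodes in $P$. Our aim is therefore to force the mean weight to be at least about $1$.

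A *gate* is an additional measurement node joined to one node in each of at most three distinct registers. By Definition 1, a gate never has exactly one nonclear register. Each register has one more variable node than it has measurement nodes, so

$$n-m=\#\text{registers}-\#\text{gates}.\tag{1}$$

A *sum gate* $z\leftarrow b+a$ is joined to a positive node of $a$, a positive node of $b$, and a negative node of a new register $z$. At this gate, Definition 1 gives

$$p(a)\le q(b)+p(z),\qquad p(b)\le q(a)+p(z),\qquad p(z)\le p(a)+p(b),\tag{2}$$

together with the same inequalities with $p$ and $q$ interchanged. In particular, if $a$ is clear, then $z$ has the state of $b$.

A *copy gate* $z\leftarrow b$ is defined in the same way with $a$ omitted. It always gives $z$ the state of $b$. Both kinds of gate come with one new register, so they leave (1) unchanged.

### B. Accumulators

Let $b$ be a register, let $\boldsymbol a=(a_1,\dots,a_K)$ be a tuple of registers, and let $N\ge2$ be even. These registers need not be distinct. The *accumulator* $\operatorname{Acc}(b,\boldsymbol a,N)$ consists of $N^K$ new registers $z_{\boldsymbol j}$, indexed by $\boldsymbol j\in\{0,\dots,N-1\}^K$, with gates

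$$z_{\boldsymbol0}\leftarrow b,\qquad z_{\boldsymbol j}\leftarrow z_{\boldsymbol j-\boldsymbol e_i}+a_i\quad(\boldsymbol j\ne\boldsymbol0).$$

Here $i$ is the position of the last nonzero coordinate of $\boldsymbol j$, and $\boldsymbol e_i$ is the $i$-th unit vector. For $N=2$, this is the usual encoder of a first-order Reed–Muller code.

A tuple is *clear* if all its entries are clear. Otherwise, its last nonclear entry is its *leader*.

**Lemma 2.** *For every blocking pair, the registers of $\operatorname{Acc}(b,\boldsymbol a,N)$ have the following properties.*

1. *If $\boldsymbol a$ is clear, they all have the state of $b$.*
2. *If the leader is two-sided, their mean weight is at least $1$.*
3. *If the leader is one-sided, at most a fraction $1/N$ of them are clear.*

*Proof:* Adding a clear register preserves the state, which proves the first claim.

Now let $a_i$ be the leader. For the same reason, the state of $z_{\boldsymbol j}$ does not depend on $j_{i+1},\dots,j_K$. Set these coordinates to zero and fix $j_1,\dots,j_{i-1}$. Varying $j_i$ gives registers $u_0,\dots,u_{N-1}$ with $u_j\leftarrow u_{j-1}+a_i$. It suffices to prove the remaining claims for each such chain.

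If $a_i$ is two-sided, the first inequality in (2) and its counterpart give

$$q(u_{j-1})+p(u_j)\ge1,\qquad p(u_{j-1})+q(u_j)\ge1.$$

Thus $w(u_{j-1})+w(u_j)\ge2$. Splitting the chain into $N/2$ consecutive pairs proves the second claim.

If $a_i$ is one-sided, assume by symmetry that $p(a_i)=1$ and $q(a_i)=0$. When $u_{j-1}$ is clear, the first inequality in (2) gives $p(u_j)=1$. When $p(u_{j-1})=1$, the second gives $p(u_j)=1$. Hence no clear register follows the first clear one, which proves the third claim. ∎

### C. Amplifiers

By Lemma 2, a nonclear tuple forces mean weight at least $1-1/N$. Since we will need $K$ of order $\log(1/\gamma)$, a single accumulator with $N\approx1/\gamma$ would give only the rate $\gamma^{O(\log(1/\gamma))}$.

To do better, we use the two kinds of leader differently. For a two-sided leader, $N=2$ already suffices. A one-sided leader produces few clear registers, so we can sample from them a tuple of half the length that is almost always nonclear. The following recursion handles both cases at once.

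Fix $0<\eta<1$. For a register $b$ and a tuple $\boldsymbol a$ of length $K=2^s$, we define the *amplifier* $\operatorname{Amp}_s(b,\boldsymbol a)$ and its *outputs*.

For $s=0$, it is $\operatorname{Acc}(b,\boldsymbol a,N_0)$, where $N_0$ is the least even integer with $N_0\ge1/\eta$. All $N_0$ new registers are outputs.

For $s\ge1$, let $N$ be the least even integer with $N\ge2\eta^{-2/K}$. Build the two accumulators

$$Y=\operatorname{Acc}(b,\boldsymbol a,2),\qquad X=\operatorname{Acc}(a_1,\boldsymbol a,N).$$

For every $\boldsymbol a'$ in the list $\mathcal W(X,K/2,N)$ and every $b'\in Y$, build a separate amplifier $\operatorname{Amp}_{s-1}(b',\boldsymbol a')$. The outputs are those of all these smaller amplifiers, each of which has the same number of outputs.

**Lemma 3.** *For every blocking pair, the outputs of $\operatorname{Amp}_s(b,\boldsymbol a)$ have the following properties.*

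1. *If $\boldsymbol a$ is clear, they all have the state of $b$.*
2. *Otherwise, their mean weight is at least $1-(s+1)\eta$.*

*Moreover, the amplifier has at most $(4^K\eta^{-(s+1)})^{c_2}$ gates, where $c_2=2c_1+6$.*

*Proof:* We prove the two properties by induction on $s$. For the second, we may assume $(s+1)\eta<1$.

*Base Case.* For $s=0$, both follow from Lemma 2.

*Inductive Step.* If $\boldsymbol a$ is clear, then so is $a_1$, and hence every register of $X$ is clear. Thus every $\boldsymbol a'$ is clear. By induction, each output has the state of some $b'\in Y$, which is the state of $b$.

Suppose that $\boldsymbol a$ is not clear. Divide the outputs into groups of equal size, one for each entry $\boldsymbol a'$ of the list. The induction hypothesis gives two facts:

- if $\boldsymbol a'$ is not clear, its group has mean weight at least $1-s\eta$;
- if $\boldsymbol a'$ is clear, its group has the same mean weight as $Y$.

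If the leader of $\boldsymbol a$ is two-sided, then $Y$ has mean weight at least $1$ by Lemma 2. Every group then has mean weight at least $1-s\eta$.

If the leader is one-sided, at most a fraction $1/N$ of $X$ is clear by Lemma 2. By Fact 2, the fraction of clear tuples $\boldsymbol a'$ is at most $(2/N)^{K/2}\le\eta$. The overall mean weight is therefore at least

$$(1-\eta)(1-s\eta)\ge1-(s+1)\eta.$$

*Number of Gates.* Denote this number by $\Gamma_s$. We have $\Gamma_0\le3/\eta\le(2/\eta)^{c_2}$. For $s\ge1$, we have $N\le4\eta^{-2/K}$, so $4\le N^K\le(2^K/\eta)^2$. Hence

$$\Gamma_s\le2^K+N^K+2^KN^{(c_1+1)K}\,\Gamma_{s-1}\le N^{(c_1+3)K}\,\Gamma_{s-1}\le(2^K/\eta)^{c_2}\,\Gamma_{s-1}.$$

The tuple lengths $1,2,4,\dots,K$ sum to less than $2K$, and the bound follows. ∎

### D. Proof of Theorem 2

Let $K=2^t$ be the least power of two with $K\ge(2/\alpha)\ln(2/\gamma)$, and put $\eta=\gamma/(2t+2)$. Then $K=O(\log(1/\gamma))$ and $t=O(\log\log(1/\gamma))$.

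*Outer Layer.* Take $A_0$ from Fact 1, discard any zero rows, and create one register for each column. Call this set of registers $X_0$. A row of weight at most three becomes a gate. A row involving $v_1,\dots,v_d$ with $d>3$ becomes the $d-2$ gates

$$\{v_1,v_2,u_1\},\ \{u_1,v_3,u_2\},\ \dots,\ \{u_{d-3},v_{d-1},v_d\},$$

where $u_1,\dots,u_{d-3}$ are new registers. All these gates use positive nodes.

Suppose that all but at most one of the registers $v_i$ of a row are clear. A gate cannot have exactly one nonclear register. Working inward from both ends, we find that all the $v_i$ and $u_i$ are clear. Consequently, the nonclear registers of $X_0$ form a stopping set of $A_0$.

*Inner Layer.* For each $\boldsymbol a$ in $\mathcal W(X_0,K,2)$, build $\operatorname{Amp}_t(a_1,\boldsymbol a)$. Let $\Gamma$ be the total number of gates in both layers, and let $\Omega\le\Gamma$ be the total number of outputs. By (1), Fact 2, and Lemma 3,

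$$n-m\ge\frac{n_0}{2},\qquad \frac{\Gamma}{n_0}\le D+2^{c_1K}\big(4^K\eta^{-(t+1)}\big)^{c_2}\le\gamma^{-O(\log\log(1/\gamma))}.\tag{3}$$

*Register Lengths.* Give each register a block of $2g$ consecutive variable nodes for every gate incident with it. Attach the gate to the first or second node of its block, according to the required sign. Extend each output by a further $2L$ variable nodes, where

$$L=\lceil 3g\Gamma/(\gamma\Omega)\rceil.$$

All node degrees are at most three. Every cycle passes through some register between two different attachment points, so its length is at least $2(2g-1)\ge g$. Since $n\le6g\Gamma+2L\Omega$, we have

$$n\le2(1+\gamma)L\Omega\qquad\text{and}\qquad n\le14g\Gamma/\gamma.\tag{4}$$

The second inequality and (3) give the claimed rate. Facts 1 and 2 give the polynomial construction time.

*Termatiko Distance.* Let $(P,Q)$ be a blocking pair with $P\ne\varnothing$. If all of $X_0$ were clear, then the whole outer layer would be clear. So would every later register, since it is produced by a gate from earlier ones. This contradicts $P\ne\varnothing$.

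Hence at least $\alpha n_0$ registers of $X_0$ are not clear. By Fact 2, the fraction of clear tuples in $\mathcal W(X_0,K,2)$ is at most $(1-\alpha/2)^K\le\gamma/2$. For every other tuple, Lemma 3 gives mean output weight at least $1-\gamma/2$. The mean weight of all outputs is thus at least $1-\gamma$. Using (4),

$$\frac{|P|}{n}\ge\frac{(1-\gamma)L\Omega}{2(1+\gamma)L\Omega}\ge\frac12-\gamma.$$

Lemma 1 completes the proof. ∎

## V. Complexity of Finding Small Termatiko Sets

In this section, we consider the problem TERMATIKO DISTANCE: given a binary matrix and a parameter $k$, decide whether $h_{\min}\le k$.

We use two facts from [18, Chs. 5 and 7]. First, consider a fixed first-order formula with one free set variable and $t$ alternating quantifier blocks, the first being universal (a $\Pi_t$ formula). Deciding whether some $k$-element set satisfies it lies in W[$t$].

Second, it is W[4]-complete to decide whether a monotone formula

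$$\varphi=\bigwedge_{G}\ \bigvee_{f\in G}\ \bigwedge_{I\in f}\ \bigvee_{i\in I}\xi_i,\tag{5}$$

with all index sets nonempty, can be satisfied with at most $k$ true variables. Reductions are fixed-parameter many-one reductions.

**Theorem 3.** *TERMATIKO DISTANCE is W[4]-complete. For every fixed $0<\varepsilon<1$, it remains W[4]-hard on matrices with $s_{\min}>n^{1-\varepsilon}$.*

*Proof:* By Lemma 1, applied with the largest admissible $Q$, a set $T$ is a termatiko set if and only if

$$\forall v\in T\ \ \forall c\in\mathcal N(v)\quad\exists u\in\mathcal N(c)\setminus\{v\}\quad\forall c'\in\mathcal N(u)\quad\exists v'\in\mathcal N(c')\setminus\{u\}:\ v'\in T.$$

Together with $T\ne\varnothing$, this is a $\Pi_4$ condition. Adding $k$ dummy elements, which the condition ignores, converts "at most $k$" into "exactly $k$". This proves membership in W[4].

For hardness, let $\varphi$ be as in (5), with $k$ at most its number of variables, and let $\Lambda\ge k+2$ be an integer. Create a variable node $r$, two variable nodes $\xi_i,u_i$ for each Boolean variable, and a variable node $f$ for each inner conjunction. Create measurement nodes with neighborhoods

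$$\{r\}\cup G\quad\text{for each }G,\qquad\{\xi_i,u_i\}\quad\text{for each }i.$$

A *bundle* on a set $B$ consists of $\Lambda$ measurement nodes, each joined to all of $B$ and to its own new variable node, called a *leaf*. Add bundles on the sets

$$\{r\},\qquad\{\xi_i\},\qquad\{u_i,r\},\qquad\{f\}\cup\{\xi_i:i\in I\},$$

for all $i$ and all pairs $I\in f$.

Suppose that setting the variables indexed by $J$ to true satisfies $\varphi$. Put $P=\{r\}\cup\{\xi_i:i\in J\}$. Let $Q$ consist of the $u_i$ with $i\in J$, the true conjunctions $f$, and the leaves whose measurement node meets $P$. These sets are disjoint, and every measurement node meets both or neither. Hence $h_{\min}\le|J|+1$.

Conversely, let $(P,Q)$ be a blocking pair with $0<|P|\le k+1$, and put $J=\{i:\xi_i\in P\}$. Each bundle has a leaf outside $P$. Thus, for a bundle on $B$, if $v\in B\cap Q$ then $B\setminus\{v\}$ meets $P$. We obtain the following, in order.

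- Neither $r$ nor any $\xi_i$ is in $Q$. Hence no $u_i$ is in $P$.
- If $u_i\in Q$, then $r\in P$. Since $\xi_i\in P$ implies $u_i\in Q$, it also implies $r\in P$.
- If $f\in Q$, then every $I\in f$ meets $J$. Hence $f$ is true under $J$, and $r\in P$.

If $P$ contains a conjunction $f\in G$, the measurement node on $\{r\}\cup G$ forces another conjunction into $Q$. If $P$ contains a leaf, its measurement node forces some $f$ or $u_i$ into $Q$. Since $P\neq\varnothing$, we have $r\in P$ in every case.

Each $G$ therefore contains a conjunction in $Q$, so $J$ satisfies $\varphi$, and $|J|\le k$. Thus $h_{\min}\le k+1$ if and only if $\varphi$ can be satisfied with at most $k$ true variables.

It remains to bound $s_{\min}$. A nonempty stopping set contains a node that is not a leaf. If it contains $r$ or some $\xi_i$, it contains all leaves of the corresponding singleton bundle. Otherwise, it contains some $f$ or $u_i$, which is then its only nonleaf node in some bundle. Again it contains all leaves of that bundle. Hence $s_{\min}>\Lambda$. Since $n=O(\Lambda|\varphi|)$, a choice $\Lambda=|\varphi|^{O(1/\varepsilon)}$ gives $\Lambda\ge n^{1-\varepsilon}$. ∎

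The stopping set condition is $\Pi_2$, so deciding whether $s_{\min}\le k$ lies in W[2]. By Theorem 3, TERMATIKO DISTANCE does not reduce to this problem unless W[2] = W[4]. Likewise, termatiko sets have no $\Pi_3$ description in terms of the Tanner graph unless W[3] = W[4]. On the matrices of Theorem 3, the heuristic of [5, Sec. V] finds nothing until it examines stopping sets of size greater than $n^{1-\varepsilon}$.

## VI. Conclusion

We have shown that every relative termatiko distance below $1/2$ is attained at positive rate by explicit matrices with row and column weights at most three, and that $1/2$ cannot be exceeded. At relative distance $1/2-\gamma$, the best asymptotic rate lies between $\gamma^{O(\log\log(1/\gamma))}$ and $O(\gamma^2\log(1/\gamma))$. Whether it is polynomial in $\gamma$ remains open. We have also shown that deciding whether an unrestricted binary matrix has termatiko distance at most $k$ is W[4]-complete.
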